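# One Subgradient per Machine: Oracle Estimation with Penalized Quantile Regression for Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li and Wu proved an oracle property for penalized quantile regression after one exchange of subgradients, with the dimension and the number of machines held fixed. We modify their surrogate loss and prove the property when the dimension $p$ may exceed the total sample size, the sparsity $s$ diverges, and the data are allocated in any way to any number of machines. There is still one broadcast and one reply. A reply consists of the usual subgradient and a few observations drawn near the pilot fit. With many machines, these observations are a vanishing share of the traffic once the pilot sample is much larger than $s\log p$ local samples. We show that the factor $s$ is necessary: with $n_0$ pilot observations, $n$ observations per worker and $n\le n_0\le sn$, the optimal reply length for large $p$ and many machines is $psn/n_0$ bits, up to logarithms. When all machines have the same size, contacting the workers in two groups reduces the cost to essentially one subgradient each. A weighted version attains the efficient covariance, which improves on the centralized oracle covariance under heteroscedasticity.

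## 1. Introduction

Quantile regression [1] describes how covariates act on each part of a response distribution. Suppose that $N=nk$ observations are stored on $k$ machines and that only $s$ of the $p$ covariates matter. A distributed estimator has the oracle property if it selects these covariates and has the limit law of the centralized estimator that knows them in advance.

Averaging local fits is cheap, but it does not reduce their bias. Volgushev et al. [2] showed that it requires $k=o(\sqrt N)$ even for fixed $p$. In high dimension, the voting method of Chang et al. [3] is proved to reach the centralized rate when $k^5s^{12}(\log p)^{17}\lesssim n$.

The surrogate loss of Wang et al. [4] and Jordan et al. [5] instead corrects the master's loss by the global gradient at a pilot estimate $\bar\beta$. Hu, Li and Wu [6] applied it to quantile regression with SCAD and adaptive lasso (ALasso) penalties. Their Theorem 2 gives sparsity and asymptotic normality, by a proof in which $p$ and $k$ are fixed. In the notation of Section 2, its variance factor can be rewritten as
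$$D=\tau(1-\tau)+(k-1)\operatorname{Var}\{\psi(y-x^T\bar\beta)-\psi(\varepsilon)\}.$$
The second term has order $k\|\bar\beta-\beta_0\|$, so it is no longer negligible when $k\asymp\sqrt n$.

Other work admits more machines by smoothing and repeating the exchange. Chen et al. [7], Tan et al. [8] and Wang and Shen [9] obtain centralized rates after a number of rounds that grows with $\log k/\log n$. Oracle theorems have also been proved for $L^k$-quantile surrogates [10] and, with $O(\log N+\log\log p)$ rounds, for rank regression [11]. For a single update, the known guarantees need a pilot sample that grows as a power of $N$. For fixed $p$, the one-round bound of [8] needs more than $N^{3/5}$ observations. Pan et al. [12] need more than $N^{1/2}$ and transmit $p\times p$ matrices.

This article strengthens Theorem 2 of [6] in four ways.

1. The oracle property holds after one round for $p\gg N$, diverging $s$, every $k$ and every allocation of the data. For SCAD, signals of order $\sqrt{\log p/N}$ suffice when $p\to\infty$ (Theorem 2).
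2. When $k$ is large, one subgradient per machine is essentially the whole cost, provided that the pilot sample is much larger than $ns\log p$. This requirement does not grow with $k$. Machines of equal size can supply such a pilot without any worker replying twice (Corollary 1).
3. The centralized covariance can be replaced by the efficient one (Corollary 2).
4. The trade-off between pilot size and reply length is optimal up to logarithms among all one-round protocols, even for i.i.d. Gaussian data (Theorem 3).

Several ingredients are borrowed. Portnoy and Koenker [13] replaced observations far from a preliminary fit by a linear term. Pilot-based sampling appears in [14, 15], and workers send both a Poisson subsample and gradients in the smoothed method of [16]. We use local linear approximation [17] and the contraction argument for it from [18, 19]. The efficient weights are those of [20, 21]. The lower bound hides a coefficient behind a small correlation among covariates, as in Cai and Guo [22], and divides information among coordinates in the spirit of Braverman et al. [23].

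Section 2 defines the surrogate, and Section 3 gives the algorithm and its cost. Section 4 states the results, Section 5 discusses their limits, and the Appendix contains the proofs.

## 2. Penalized Distributed Quantile Regression

Fix $\tau\in(0,1)$. Let $(x_i,y_i)$, $i\le N$, be independent, not necessarily identically distributed, with
$$y_i=x_i^T\beta_0+\varepsilon_i,\qquad P(\varepsilon_i\le0\mid x_i)=\tau. \tag{1}$$
Let $S$ be the support of $\beta_0\in\mathbb R^p$, where $p\ge2$ and $1\le|S|\le s$. Put $\beta_{\min}=\min_{l\in S}|\beta_{0l}|$ and $\Lambda=\log(Np)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The observations are divided among $k$ machines in any manner, possibly depending on their values. The master also has a pilot $\bar\beta$ that is independent of them. It is typically computed from $n_0$ observations set aside, which costs nothing to first order if $n_0=o(N)$.

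Write $\psi(u)=\tau-1\{u<0\}$, $\rho_\tau(u)=u\psi(u)$ and $e_i=y_i-x_i^T\bar\beta$. Given a sampling budget $M\le N$, put $h=\sqrt{M/N}$. Conditionally on the data and the pilot, draw independent variables
$$\xi_i\sim\text{Bernoulli}(\pi_i),\qquad \pi_i=\frac{h^3}{h^2+e_i^2},\qquad W_i=\frac{\xi_i}{\pi_i}. \tag{2}$$
Our surrogate loss is
$$\widetilde L(\beta)=\frac1N\sum_{i=1}^NW_i\,\rho_\tau(y_i-x_i^T\beta)+\frac1N\sum_{i=1}^N(W_i-1)\psi(e_i)\,x_i^T\beta. \tag{3}$$

The surrogate of [6] is (3) with $W_i=k$ on the master and $W_i=0$ elsewhere. With the weights (2), the loss is still convex, does not depend on the allocation, and has conditional mean exactly equal to the centralized loss. An observation adds sampling noise to the subgradient at $\beta$ only if its residual changes sign between $\bar\beta$ and $\beta$. This is why (2) favors small residuals.

For penalty levels $\lambda_l\ge0$, the master solves
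$$\min_\beta\ \widetilde L(\beta)+\sum_{l=1}^p\lambda_l|\beta_l|. \tag{4}$$
Any minimizer may be used. If none exists, the output is zero.

## 3. Algorithm Analysis

The SCAD penalty [24] with parameter $a>2$ has derivative $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. For ALasso [25], fix $\nu>0$ and choose a scale $\vartheta>0$.

**Algorithm 1.**

1. The master broadcasts $\bar\beta$.
2. Each machine returns its part of $\sum_i x_i\psi(e_i)$ and its observations with $\xi_i=1$.
3. The master solves (4) with all $\lambda_l=\lambda$ and obtains $\beta^{(1)}$.
4. For $t=1,\dots,T-1$, the master obtains $\beta^{(t+1)}$ from (4) with
$$\lambda_l=p'_\lambda(|\beta_l^{(t)}|)\ \ \text{(SCAD)},\qquad \lambda_l=\lambda\Big(\frac{\vartheta}{|\beta^{(t)}_l|+1/N}\Big)^{\nu}\ \ \text{(ALasso)}.$$
5. The output is $\widetilde\beta=\beta^{(T)}$.

Only the first two steps communicate. If the conditional error densities are bounded by $\bar f$, then
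$$E\pi_i\le\bar f\int\frac{h^3\,de}{h^2+e^2}\le4\bar fh^2. \tag{5}$$
In expectation, the replies therefore contain at most $kp+4\bar fM(p+1)$ numbers in total. When $M=o(k)$, this is asymptotically the cost of one round in [6].

Since $\rho_\tau$ is positively homogeneous, the weights can be absorbed into the data. Problem (4) is then a linear program of the form solved by proximal ADMM in [6, 26].

## 4. Asymptotic Properties

Limits are taken as $N\to\infty$. The model, $p$, $s$ and $k$ may vary with $N$, while $\bar f$, $K$ and $\kappa\in(0,1]$ below are fixed.

**C1.** The conditional density of $\varepsilon_i$ satisfies $f_i(t|x)\le\bar f$ and $|f_i(t|x)-f_i(0|x)|\le\bar f|t|^{1/2}$.

**C2.** For all $u$ and $i$, $\|u^Tx_i\|_{\psi_2}\le K\|u\|$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Also $H=N^{-1}\sum_iE\{f_i(0|x_i)x_ix_i^T\}\succeq\kappa I$.

**C3.** $s^3\Lambda^5=o(M)$ and $N\|\bar\beta-\beta_0\|^2=o_p(M)$.

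**C4.** $N\lambda^2\to\infty$ and $C_0\log p\le N\lambda^2=O(\Lambda)$, for a sufficiently large $C_0=C_0(\bar f,K,\kappa)$.

*Remark 1.* None of these conditions involves $k$ or the local sample sizes. Only the average Hessian must be nonsingular. By Lemma A.1, the quantile lasso on $n_0\gg s\log p$ observations has squared error $O_p(s\log p/n_0)$. With this pilot, C3 holds if
$$M\gg\frac{Ns\log p}{n_0}+s^3\Lambda^5. \tag{6}$$
Writing $n=N/k$, we can thus take $M=o(k)$ whenever $n_0\gg ns\log p$ and $k\gg s^3\Lambda^5$.

**Theorem 1 (consistency).** *Under C1–C4, $\|\beta^{(1)}-\beta_0\|\le3\sqrt s\lambda/\kappa$ with probability tending to one.*

Let $\Sigma=N^{-1}\sum_iEx_ix_i^T$. The centralized oracle covariance is
$$V=\tau(1-\tau)H_{SS}^{-1}\Sigma_{SS}H_{SS}^{-1}.$$

**Theorem 2 (oracle).** *Assume C1–C4 and one of the following.*

- *SCAD: $\beta_{\min}\ge(a+1+4/\kappa)\lambda$ and $T\ge4+\log_2(\sqrt s/\kappa)$.*
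- *ALasso: $T=2$, $\vartheta\ge4\sqrt s\lambda/\kappa$ and $\sqrt{Ns}\,\lambda(\vartheta/\beta_{\min})^\nu\to0$.*

*Then the following hold for every number of machines and every allocation of the data.*

*(a) Sparsity: $P(\operatorname{supp}\widetilde\beta=S)\to1$.*

*(b) Asymptotic normality: for any deterministic sequence of unit vectors $u\in\mathbb R^S$,*
$$\sqrt N\,u^T(\widetilde\beta-\beta_0)_S=\frac1{\sqrt N}\sum_{i=1}^Nu^TH_{SS}^{-1}x_{i,S}\,\psi(\varepsilon_i)+o_p(1), \tag{7}$$
*and this quantity divided by $(u^TVu)^{1/2}$ converges in distribution to $\mathcal N(0,1)$.*

In [6] the master is no larger than a worker. A small group of workers can then improve the pilot before the others are contacted.

**Corollary 1 (one subgradient per machine).** *Let $k$ machines hold $n$ i.i.d. observations each, under C1 and C2. Suppose that $s\log p=o(n)$ and $k\ge s^3\Lambda^7$. Assume C4 and either set of penalty conditions in Theorem 2. There is a procedure that contacts the workers in two successive groups and has the following properties.*

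- *Each worker receives one vector and replies once, with $O(p)$ numbers in expectation.*
- *The expected total length of the replies is $(1+o(1))kp$.*
- *The output satisfies (a) and (b).*

The covariance $V$ itself can be improved when the errors are heteroscedastic.

**Corollary 2 (efficiency).** *Suppose that $f_i(0|x)=f(x)$ for all $i$. Let the master also broadcast a function $v$ computed from the pilot sample, with values in a fixed compact subset of $(0,\infty)$. Assume that, for some constant $c_*>0$,*
$$N^{-1}\sum_iE[\{v(x_i)-c_*f(x_i)\}^2\mid v]=o_p(1).$$
*Apply Algorithm 1 to the pairs $(v(x_i)x_i,v(x_i)y_i)$. Under the conditions of Theorem 2, with constants adjusted for the range of $v$, part (a) holds, and the normal limit in (b) holds with $V$ replaced by*
$$V_*=\tau(1-\tau)F_{SS}^{-1}\preceq V,\qquad F=N^{-1}\sum_iE\{f(x_i)^2x_ix_i^T\}.$$

For i.i.d. data in fixed dimension, $V_*$ is the semiparametric efficiency bound with $S$ known [20].

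As an example, let $y=x^T\alpha+(x^T\gamma)e$ with $\alpha$ and $\gamma$ jointly $s$-sparse. Suppose that $x^T\gamma$ is bounded away from zero and infinity, and that $e$ is independent of $x$ with a positive Lipschitz density. Then $f(x)$ is proportional to $1/x^T\gamma$. By Lemma A.1, the difference $\bar\gamma$ of the pilot fits at levels $3/4$ and $1/4$ is consistent for a positive multiple of $\gamma$. We may take $1/v(x)$ to be $x^T\bar\gamma$ clipped to a sufficiently wide positive interval, at the cost of one more broadcast vector.

We now show that the first term of (6) cannot be avoided. Let the master hold $n_0$ observations, let $k$ workers hold $n$ each, and put $N=nk$. In a *one-round $B$-bit protocol*, the master broadcasts anything it wishes, including its whole sample and a random seed. Each worker returns $B\ge1$ bits. The master then outputs a set $\widehat S$.

Let $\mathcal G(b)$ be the class of i.i.d. models (1) with $|S|\le s$, $\beta_{\min}\ge b$ and $x=(1,\tilde x)$, where $(\tilde x,y)$ is centered Gaussian with covariance eigenvalues in $[1/9,4]$. These models satisfy C1 and C2 with constants depending only on $\tau$.

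**Theorem 3 (lower bound).** *Let $\Lambda\le n\le n_0$, $4\le s\le n_0$ and $p\ge2ns$. There is a constant $c>0$ such that, for all large $N$, if*
$$b^2\le c\,\frac{s}{n_0\Lambda}\min\Big\{\frac1{n_0\Lambda},\ \frac p{kB}\Big\}, \tag{8}$$
*then every one-round $B$-bit protocol has $P(\widehat S\ne S)\ge1/4$ for some model in $\mathcal G(b)$.*

Take $\lambda^2=C_0\Lambda/N$ and $b=(a+1+4/\kappa)\lambda$. Let $B^*$ be the least $B$ for which some one-round protocol recovers $S$ with probability above $3/4$ throughout $\mathcal G(b)$.

**Corollary 3 (optimal reply length).** *In the setting of Theorem 3, suppose also that $s\Lambda^2\le n_0\le sn$ and $k\ge(s^3+sn)\Lambda^4$. For large $N$,*
$$\frac{c}{\Lambda^2}\,\frac{psn}{n_0}\ \le\ B^*\ \le\ C\Lambda^3\,\frac{psn}{n_0}.$$
*The upper bound is attained by Algorithm 1 with rounded messages, which also satisfies (b).*

In particular, for $n_0=n$ and $s$ larger than a power of $\Lambda$, no single round of subgradient-sized replies gives the oracle property in this regime. The two groups in Corollary 1 therefore cannot be merged.

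## 5. Discussion

The cost of the oracle property after one round is governed by the ratio of the pilot sample to a local sample. The number of machines enters the cost per machine only through logarithms, once it is large.

The results have limits. We assume sub-Gaussian random covariates and a Hölder condition at zero, whereas [6] assumes a Lindeberg-type design condition and continuous densities. A few raw observations leave the machines, which may be unacceptable when the data are confidential. The tuning constants depend on the constants in C1 and C2, and we report no numerical study. We do not claim that the term $s^3\Lambda^5$ in (6) is necessary. The logarithmic gap in Corollary 3 and the case $p<2ns$ are not settled here.

## Appendix

The constants $c,C>0$ do not depend on $N,p,s,k,M$ and may change from line to line.

The first lemma is a version of the known quantile lasso rate [27]. We prove it because our conditions differ.

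**Lemma A.1 (pilot).** *Let $n_0$ independent observations satisfy (1), C1 and C2, with $s\log p=o(n_0)$. Let $\bar\beta$ minimize their average check loss plus $\lambda_0\|\beta\|_1$, where $\lambda_0=C_1\sqrt{\log p/n_0}$ and $C_1$ is large. Then $\|\bar\beta-\beta_0\|^2=O_p(s\log p/n_0)$.*

*Proof.* Let $\ell(\delta)$ be the average of $\rho_\tau(\varepsilon_i-x_i^T\delta)-\rho_\tau(\varepsilon_i)$. Integrating the conditional density twice gives $E\ell(\delta)\ge\kappa\|\delta\|^2/2-C\|\delta\|^{5/2}$.

Since $\rho_\tau$ is Lipschitz, $X_\delta=\sqrt{n_0}\{\ell(\delta)-E\ell(\delta)\}$ satisfies $\|X_\delta-X_{\delta'}\|_{\psi_2}\le C\|\delta-\delta'\|$. For such a process, Talagrand's comparison inequality [28, Theorem 4.1] gives
$$\sup_{\delta\in A}|X_\delta|\le C\{w(A)+u\operatorname{diam}A\}$$
with probability at least $1-2e^{-u^2}$. Here $A$ is any bounded set containing $0$, and $w(A)$ is its Gaussian width.

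Apply this with $u^2=t+j$ to $A_j=\{\|\delta\|\le r,\ \|\delta\|_1\le jr\}$, $j\ge1$, for which $w(A_j)\le Cjr\sqrt{\log p}$. With probability at least $1-2e^{-t}$, every $\delta$ with $\|\delta\|=r$ satisfies $|X_\delta|\le C(\|\delta\|_1\sqrt{\log p}+r\sqrt t)$.

The penalty increment is at least $\lambda_0(\|\delta\|_1-2\sqrt s\,r)$. For small $r$, the objective on this sphere therefore exceeds its value at $\beta_0$ by at least
$$\kappa r^2/4-Cr\sqrt{t/n_0}-2\lambda_0\sqrt s\,r.$$
This is positive for $r=C'\sqrt{(s\log p+t)/n_0}$. By convexity, every minimizer lies inside the sphere. ∎

**Notation for Lemmas A.2–A.4.** Assume C1–C4. By C3, there is a deterministic $r_N=o(h)$ such that $\bar\delta=\bar\beta-\beta_0$ satisfies $\|\bar\delta\|\le r_N$ with probability tending to one. We condition on such a pilot. All bounds below are uniform in it.

Let $\bar\kappa\ge1$ be a constant bounding $\|H\|$, and set
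$$q=\min\{p,\lceil33\bar\kappa^2s/\kappa^2\rceil\},\qquad r_*=3\sqrt s\lambda/\kappa.$$
The events
$$\mathcal E_i=\{\|x_i\|_\infty\le C\sqrt\Lambda,\ |x_i^T\bar\delta|\le C\sqrt\Lambda\,h\}$$
satisfy $P(\mathcal E_i^c)\le N^{-2}$, so they all hold with probability tending to one.

Put $D_i=\psi(\varepsilon_i)-\psi(e_i)$. If $D_i\ne0$, then $\varepsilon_i$ lies between $0$ and $x_i^T\bar\delta$, and hence $|e_i|\le|x_i^T\bar\delta|$. Thus on $\mathcal E_i$, whenever $D_i\ne0$ or $|\varepsilon_i|\le h$,
$$\pi_i^{-1}\le\bar W:=C\Lambda/h,\qquad \pi_i^{-1}|u^Tx_i|\le b_N:=C\bar W\sqrt{s\Lambda} \tag{A.1}$$
for all $q$-sparse $u$ with $\|u\|\le1$. Condition C3 gives
$$\omega_N:=\bar W(s\Lambda)^{3/2}/\sqrt N=C(s^3\Lambda^5/M)^{1/2}\to0. \tag{A.2}$$
Almost surely, $\widetilde L$ is differentiable at $\beta_0$, with gradient
$$g_0=-\frac1N\sum_ix_i\psi(\varepsilon_i)-\frac1N\sum_i(W_i-1)D_ix_i. \tag{A.3}$$

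**Lemma A.2 (score).** *(i) For deterministic $u$ of bounded norm, the second term of (A.3) contributes $o_p(N^{-1/2})$ to $u^Tg_0$.*

*(ii) Fix $c_2>0$ and let $C_0$ be large enough. For any $2p$ deterministic $q$-sparse vectors $u$ of norm at most one, $\max_u|u^Tg_0|\le c_2\lambda$ with probability tending to one.*

*Proof.* The variables $\zeta_i=(W_i-1)D_iu^Tx_i$ are independent and have mean zero given the data. For $\|u\|\le1$,
$$E\zeta_i^2\le\bar f\,E\Big[(u^Tx_i)^2\,|x_i^T\bar\delta|\Big\{\frac1h+\frac{(x_i^T\bar\delta)^2}{h^3}\Big\}\Big]\le C\Big(\frac{r_N}h+\frac{r_N^3}{h^3}\Big)=o(1).$$
This proves (i).

For (ii), the variables $u^Tx_i\psi(\varepsilon_i)$ are independent, centered and sub-Gaussian. The variables $\zeta_i1_{\mathcal E_i}$ are centered and bounded by $b_N$, and $b_N\lambda=O(\omega_N)\to0$. By Hoeffding's and Bernstein's inequalities, each of the two averages exceeds $c_2\lambda/2$ in absolute value with probability at most $2e^{-cN\lambda^2}$. A union bound and C4 finish the proof when $C_0\ge2/c$. ∎

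**Lemma A.3 (linearization).** *Let $\eta$ be the supremum of $|u^T(g-g_0-H\delta)|$ over $q$-sparse unit vectors $u$, $q$-sparse $\delta$ with $\|\delta\|\le r_*$, and $g\in\partial\widetilde L(\beta_0+\delta)$. Then $\eta=o_p(N^{-1/2})$.*

*Proof.* Every such subgradient has the form
$$g=g_0+\frac1N\sum_iW_ix_i(a_i-1\{\varepsilon_i<0\}),\qquad 1\{\varepsilon_i<x_i^T\delta\}\le a_i\le1\{\varepsilon_i\le x_i^T\delta\}.$$
On $\mathcal E_i$, we have $|x_i^T\delta|\le Cs\Lambda/\sqrt N=o(h)$.

For each support of size $q$, take an $N^{-2}$-net of the ball of radius $r_*$ and a $1/2$-net of the unit sphere. There are at most $e^{Cs\Lambda}$ pairs of net points. Restricting $u$ to the nets changes the supremum by a factor of at most two.

*Discretization.* Let $\delta'$ be the net point approximating $\delta$. On $\mathcal E_i$, $|x_i^T(\delta-\delta')|\le1/(2N)$. So $a_i$ can differ from $1\{\varepsilon_i<x_i^T\delta'\}$ only if
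$$|\varepsilon_i-x_i^T\delta'|\le1/N. \tag{A.4}$$
For fixed $\delta'$, the events (A.4) are independent and their probabilities sum to at most $2\bar f$. More than $t$ of them occur with probability at most $Ce^{-t}$. Hence, with probability tending to one, at most $Cs\Lambda$ occur for every $\delta'$. These indices have $|\varepsilon_i|\le h$, so by (A.1) they contribute at most $Cb_Ns\Lambda/N$.

*Concentration.* For a pair of net points, put
$$Y_i=W_i\,u^Tx_i\,(1\{\varepsilon_i<x_i^T\delta'\}-1\{\varepsilon_i<0\})\,1_{\mathcal E_i}.$$
By (A.1), $|Y_i|\le b_N$. Since $W_i$ has conditional mean one, C1 and C2 give
$$EY_i^2\le C\bar Wr_*,\qquad \frac1N\sum_iEY_i=u^TH\delta'+O(r_*^{3/2}+N^{-1}).$$
Bernstein's inequality and a union bound now show that, with probability tending to one,
$$\sqrt N\eta\le C\Big\{\sqrt{\bar Wr_*s\Lambda}+\frac{b_Ns\Lambda}{\sqrt N}+\sqrt Nr_*^{3/2}+\frac1{\sqrt N}\Big\}.$$
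The first two terms are $O(\omega_N^{1/2})$ and $O(\omega_N)$. The third is $O\{(s^3\Lambda^3/N)^{1/4}\}$. All tend to zero. ∎

Define $\beta^o$ by $\beta^o_{S^c}=0$ and $\beta^o_S=\beta_{0,S}-H_{SS}^{-1}g_{0,S}$. Put $g^o=g_0+H(\beta^o-\beta_0)$, so that $g^o_S=0$. Each coordinate of $\beta^o-\beta_0$ and of $g^o$ equals $u^Tg_0$ for a deterministic $q$-sparse $u$ with $\|u\|\le1+\bar\kappa/\kappa$. By Lemmas A.2 and A.3, the event
$$\Omega=\{\|\beta^o-\beta_0\|_\infty\le\lambda,\ \ \|g^o\|_\infty\le\kappa\lambda/4,\ \ \eta\le\kappa\lambda/(8\bar\kappa)\}$$
has probability tending to one. The next lemma is deterministic on $\Omega$, so it applies to data-dependent penalty levels.

**Lemma A.4 (sparsity).** *For levels $\lambda_l\ge0$, let*
$$A=\{l\notin S:\lambda_l<\lambda\},\qquad R=\|(\lambda_l)_{l\in S}\|/\kappa+\lambda\sqrt{|A|}/4.$$
*On $\Omega$, if $R\le\sqrt s\lambda/\kappa$, then (4) has a minimizer, and every minimizer is within $R+\eta/\kappa$ of $\beta^o$. If also $A=\emptyset$ and $R\le\lambda/(4\bar\kappa)$, every minimizer vanishes outside $S$.*

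*Proof.* Let $\beta^*$ minimize the quadratic problem
$$g_0^T(\beta-\beta_0)+\tfrac12(\beta-\beta_0)^TH(\beta-\beta_0)+\sum_l\lambda_l|\beta_l|,$$
and put $\Delta=\beta^*-\beta^o$. Then $g^o+H\Delta+z^*=0$ for a subgradient $z^*$ of the penalty at $\beta^*$. For $l\notin S$, we have $z_l^*\Delta_l=\lambda_l|\Delta_l|$. Hence
$$\kappa\|\Delta\|^2\le\sum_{l\in S}\lambda_l|\Delta_l|+\sum_{l\notin S}(|g_l^o|-\lambda_l)|\Delta_l|\le\kappa R\|\Delta\|,$$
so $\|\Delta\|\le R$.

Let $J=S\cup A\cup\{l:|(H\Delta)_l|>\lambda/4\}$. Its size is at most $s+16s/\kappa^2+16\bar\kappa^2s/\kappa^2$, so $|J|\le q$. Outside $J$,
$$|(g^o+H\Delta)_l|\le\lambda/2<\lambda_l, \tag{A.5}$$
and therefore $\beta^*$ is supported on $J$. Also $\|\beta^*-\beta_0\|\le2\sqrt s\lambda/\kappa$.

Let $\beta$ be supported on $J$ with $\eta/\kappa<\|\beta-\beta^*\|\le\lambda$. Then $\|\beta-\beta_0\|\le r_*$. Let $g$ and $z$ be any subgradients at $\beta$ of $\widetilde L$ and of the penalty. Since $(\beta-\beta^*)^T(z-z^*)\ge0$,
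$$(\beta-\beta^*)^T(g+z)\ge\kappa\|\beta-\beta^*\|^2-\eta\|\beta-\beta^*\|>0.$$
By convexity, the objective in (4) increases strictly along every ray from $\beta^*$ in $\mathbb R^J$ beyond distance $\eta/\kappa$. Its minimizers over $\mathbb R^J$ thus exist and lie within $\eta/\kappa$ of $\beta^*$.

At such a minimizer, choose a subgradient $g$ of $\widetilde L$ that satisfies the optimality conditions on $J$. For $l\notin J$, (A.5) gives
$$|g_l|\le\lambda/2+\bar\kappa\eta/\kappa+\eta<\lambda\le\lambda_l.$$
So this point is a global minimizer, and the strict inequality forces every global minimizer to vanish outside $J$. Under the additional assumptions, $J=S$. ∎

**Proof of Theorem 1.** Work on $\Omega$, and let $d_t=\|\beta^{(t)}-\beta^o\|$. In the first step, $A=\emptyset$ and $R\le\sqrt s\lambda/\kappa$. Lemma A.4 gives $d_1\le2\sqrt s\lambda/\kappa$. Finally, $\|\beta^o-\beta_0\|\le\sqrt s\lambda$. ∎

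**Proof of Theorem 2.** Work on $\Omega$.

(1) *SCAD.* For $l\in S$, we have $|\beta_l^o|\ge(a+4/\kappa)\lambda$. Consider the levels computed from $\beta^{(t)}$. A positive level at $l\in S$ requires $|\beta_l^{(t)}-\beta_l^o|>4\lambda/\kappa$, so $\|(\lambda_l)_{l\in S}\|\le\kappa d_t/4$. An index in $A$ requires $|\beta_l^{(t)}|>\lambda$, so $\lambda\sqrt{|A|}\le d_t$. Thus $R\le d_t/2$.

By induction, Lemma A.4 applies at every step and gives $d_{t+1}\le d_t/2+\lambda/8$. Consequently,
$$d_{T-1}\le2^{3-T}\sqrt s\lambda/\kappa+\lambda/4<\lambda.$$
The last step therefore uses level $0$ on $S$ and level $\lambda$ outside $S$. For this step, $A=\emptyset$ and $R=0$.

(2) *ALasso.* For $l\notin S$, $|\beta_l^{(1)}|+1/N\le\vartheta$, so $A=\emptyset$. The signal condition and C4 imply $\vartheta/\beta_{\min}\to0$. By the bound in Theorem 1, $|\beta_l^{(1)}|\ge\beta_{\min}/2$ on $S$ for large $N$. Hence
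$$R\le\kappa^{-1}\sqrt s\lambda(2\vartheta/\beta_{\min})^\nu=o(N^{-1/2}).$$

In both cases, Lemmas A.3 and A.4 give $\widetilde\beta_{S^c}=0$ and $\|\widetilde\beta-\beta^o\|=o_p(N^{-1/2})$. Since $|\beta^o_l|\ge\lambda$ on $S$, part (a) follows. Lemma A.2(i), applied to $H_{SS}^{-1}u$, gives (7).

The summands in (7) are independent and centered, with bounded fourth moments and average variance $u^TVu$. This variance is bounded below because $\Sigma\succeq H/\bar f$. Lyapunov's theorem gives the normal limit. ∎

**Proof of Corollary 1.** The master computes the pilot of Lemma A.1 from its $n$ observations.

The first group consists of $k_1=\lceil s^3\Lambda^6\rceil$ workers. Each uses only $n_1=\lceil n/(s\Lambda^2)\rceil$ of its observations. Run steps 1–3 of Algorithm 1 on these $N_1=k_1n_1$ observations, with budget $k_1$ and penalty $\lambda_1^2=C_0\log(N_1p)/N_1$. Condition C3 holds because $n_1s\log p/n\to0$. By Theorem 1, the output has squared error
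$$O_p(s\Lambda/N_1)=O_p\{1/(n\Lambda^3)\}.$$

Use this output as the pilot for the remaining workers, with $M=k/\Lambda$. It is independent of their data, and C3 holds again. They hold $(1-o(1))N$ observations, so Theorem 2 gives (a) and (b).

By (5), each worker sends $O(1)$ observations in expectation. The expected total is $O(k_1+k/\Lambda)=o(k)$. ∎

**Proof of Corollary 2.** Condition on the pilot sample. Given $x_i$, the error $v(x_i)\varepsilon_i$ has density $f_i(t/v(x_i)\,|\,x_i)/v(x_i)$. Its density given $v(x_i)x_i$ is a mixture of these. The weighted data thus satisfy (1), C1 and C2 with fixed constants, and their matrices are
$$H_v=N^{-1}\sum_iE\{v(x_i)f(x_i)x_ix_i^T\mid v\},\qquad \Sigma_v=N^{-1}\sum_iE\{v(x_i)^2x_ix_i^T\mid v\}.$$
Theorem 2 holds along every sequence of such models, so it applies conditionally.

Cauchy–Schwarz and C2 give $\|H_v-c_*F\|+\|\Sigma_v-c_*^2F\|=o_p(1)$. Since $H_v\succeq cI$, the resulting covariance differs from $V_*$ by $o_p(1)$ in operator norm. Finally, the matrix Cauchy–Schwarz inequality gives $H_{SS}\Sigma_{SS}^{-1}H_{SS}\preceq F_{SS}$, which is $V_*\preceq V$. ∎

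**Proof of Theorem 3.**

*Step 1: two models with different supports.* Put $G=s-2$ and $d=\lfloor p/(2G)\rfloor$. Then $d\ge n$ and $p/4\le Gd\le p/2$. Write $x=(1,z,w)$, where $z$ has $G$ groups of $d$ coordinates and $w$ has $p'\ge p/4$ coordinates.

Let $\sigma\in\{0,\pm1\}^{Gd}$ have one nonzero entry in each group, with independent uniform positions and signs. Let $l$ be independent and uniform on $\{1,\dots,p'\}$. For a small constant $c_1$, set
$$t^2=\frac1{n_0\Lambda},\qquad \phi=t\sqrt G\le1,\qquad \mu^2=c_1\min\Big\{\frac1{n_0\Lambda},\frac p{kB}\Big\}.$$

Under $P_\sigma$, let $y,\zeta,w$ be independent standard Gaussians and $z=t\sigma y+\zeta$. Under $P_{\sigma,l}$, also add $\mu\sigma^T\zeta/\sqrt G$ to $w_l$. The linear map producing $(y,z,w)$ has norm at most $2$, and its inverse has norm at most $3$. So the covariance eigenvalues lie in $[1/9,4]$.

Completing the square shows that, under $P_{\sigma,l}$,
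$$y\mid x\sim\mathcal N\Big(\frac{(1+\mu^2)t\sigma^Tz-\mu\phi w_l}{m},\ \frac1m\Big),\qquad m=1+\phi^2+\mu^2\phi^2\le3.$$
Setting $\mu=0$ gives $P_\sigma$. Since $\mu\phi\le t$, all nonzero slopes have size at least $\mu\phi/3$. This is at least $b$ if $c=c_1/18$ in (8). The intercept $\Phi^{-1}(\tau)/\sqrt m$ is either zero or larger than $b$ for large $N$. Both models thus belong to $\mathcal G(b)$, and their supports differ.

It suffices to show that the total variation distance between the two laws of the master's information, averaged over $(\sigma,l)$, is at most $1/2$. Unless stated otherwise, expectations below refer to the mixture of the $P_\sigma$.

*Step 2: reduction to one worker.* Let $\mathbf y_j$ and $Z_j$ be the response vector and the $z$-matrix of machine $j$, with $j=0$ for the master. Let $\mathcal D_j$ consist of all random seeds, the master's sample and $(\mathbf y_j,Z_j)$.

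The two laws of $(\mathcal D_1,\dots,\mathcal D_k)$ differ only in the master's column $w_l$. Their Kullback–Leibler divergence is $n_0\mu^2/2=o(1)$. Given these variables, the replies are independent in either model. For worker $j$, column $l$ of its $w$-matrix changes from $\mathcal N(0,I_n)$ to $\mathcal N(\mu r_j,I_n)$, where
$$r_j=Z_j\sigma/\sqrt G-\phi\,\mathbf y_j .$$
Marginally, $r_j\sim\mathcal N(0,I_n)$. Let $\chi_j^2$ be the conditional chi-square divergence of the $j$th reply under $P_{\sigma,l}$ from its law under $P_\sigma$.

Put $Q_j=\|\mathbf y_0\|^2+\|\mathbf y_j\|^2$ and $U_j=t(Z_0^T\mathbf y_0+Z_j^T\mathbf y_j)$. Define
$$\mathcal A_j=\{Q_j\le Cn_0,\ \|U_j\|_\infty\le C,\ \|Z_j\|^2\le Cp\},\qquad \mathcal B_j=\{\|r_j\|^2\le Cn\}.$$
Given $\sigma$ and the responses, $U_j\sim\mathcal N(t^2Q_j\sigma,t^2Q_jI)$. Since $\Lambda\le n\le\min(n_0,p)$, Gaussian tail bounds give $P(\mathcal A_j\cap\mathcal B_j)\ge1-N^{-2}$ for large $C$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most
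$$o(1)+\Big(\sum_{j=1}^kE[\chi_j^2\,1_{\mathcal A_j\cap\mathcal B_j}]\Big)^{1/2}. \tag{A.6}$$

*Step 3: the worker does not know the direction $r_j$.* Let $\Gamma_j=\|E(r_jr_j^T\mid\mathcal D_j)\|$. We show that
$$E(\Gamma_j1_{\mathcal A_j})\le C. \tag{A.7}$$

The posterior of $\sigma$ given $\mathcal D_j$ is proportional to $\exp(\sigma^TU_j)$, so the groups remain independent. On $\mathcal A_j$, each of the $2d$ values of a group has posterior probability at most $C/d$. Hence $\operatorname{Cov}(\sigma\mid\mathcal D_j)\preceq(C/d)I$, and
$$\|\operatorname{Cov}(r_j\mid\mathcal D_j)\|\le C\|Z_j\|^2/(Gd)\le C.$$

It remains to bound the posterior mean. Write $r_j=G^{-1/2}\sum_gr^{(g)}$. Here $r^{(g)}=\sigma_iZ_{j,i}-t\mathbf y_j$, where $i$ is the active index of group $g$ and $Z_{j,i}$ is the corresponding column. Given the responses, the vectors $E(r^{(g)}\mid\mathcal D_j)$ are i.i.d. and centered. It is therefore enough to bound the second moment of
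$$E(r^{(1)}\mid\mathcal D_j)=\frac1{2d\,L}\sum_{i=1}^d\sum_{\pm}L_{i,\pm}(\pm Z_{j,i}-t\mathbf y_j).$$
In this formula, $L_{i,\pm}=\exp(\pm U_{j,i}-t^2Q_j/2)$, and $L$ is the average of the $2d$ numbers $L_{i,\pm}$.

Given the responses, $L$ is the density of the first group's data with respect to standard Gaussian measure, and $L\ge e^{-t^2Q_j/2}$. Under that measure, the $d$ inner sums are independent and centered. Each has second moment at most $4e^{t^2Q_j}(n+t^2\|\mathbf y_j\|^2)$. When $Q_j\le Cn_0$, changing measure thus bounds the required second moment by $Cn/d\le C$. This proves (A.7).

*Step 4: information in one reply.* Fix $\mathcal D_j$. Let $\mathbf w_1,\dots,\mathbf w_{p'}$ be the worker's $w$-columns and $\mathsf m$ its reply. Under $P_\sigma$, the columns are independent standard Gaussians and are independent of $\sigma$. Define
$$\ell_r(\mathbf w)=\exp(\mu r^T\mathbf w-\mu^2\|r\|^2/2),\qquad \bar\ell_r=\min(\ell_r,2).$$
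For $r_j=r$, we have $\chi_j^2=\operatorname{Var}E\{\ell_r(\mathbf w_l)\mid\mathsf m\}$. On $\mathcal B_j$, $\mu^2\|r\|^2\le Cc_1/\Lambda$. For small $c_1$, a Gaussian tail bound then gives $E(\ell_r-\bar\ell_r)^2\le CN^{-2}$. Hence, on $\mathcal B_j$,
$$\chi_j^2\le2\operatorname{Var}E\{\bar\ell_r(\mathbf w_l)\mid\mathsf m\}+CN^{-2}. \tag{A.8}$$

Let $E_r$ denote integration over the posterior of $r_j$. If $E_r\alpha(r)^2\le1$, then
$$|E_r\,\alpha(r)\{\bar\ell_r(\mathbf w)-\bar\ell_r(\mathbf w')\}|\le2\mu E_r|\alpha(r)\,r^T(\mathbf w-\mathbf w')|\le2\mu\sqrt{\Gamma_j}\,\|\mathbf w-\mathbf w'\|.$$
We use the Gaussian transportation inequality [29]. For standard Gaussian measure $\gamma_n$, any probability measure $\nu$ and any 1-Lipschitz function $\varphi$, it states that $\{\int\varphi\,d(\nu-\gamma_n)\}^2\le2\,\mathrm{KL}(\nu\|\gamma_n)$. Applying it to $E_r\alpha(r)\bar\ell_r$ and taking the supremum over $\alpha$ yields
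$$E_r\Big\{\int\bar\ell_r\,d(\nu-\gamma_n)\Big\}^2\le8\mu^2\Gamma_j\,\mathrm{KL}(\nu\|\gamma_n).$$
Take $\nu$ to be the law of $\mathbf w_l$ given $\mathsf m$, and average over $\mathsf m$. With $I$ denoting mutual information,
$$E_r\operatorname{Var}E\{\bar\ell_r(\mathbf w_l)\mid\mathsf m\}\le8\mu^2\Gamma_j\,I(\mathbf w_l;\mathsf m).$$

The columns are independent, so $\sum_lI(\mathbf w_l;\mathsf m)\le B\log2$. Averaging over $l$ and $\mathcal D_j$, and using (A.7) and (A.8), we obtain
$$E[\chi_j^2\,1_{\mathcal A_j\cap\mathcal B_j}]\le C\mu^2B/p+CN^{-2}.$$
Thus (A.6) is at most $\sqrt{Cc_1}+o(1)$, which is below $1/2$ for small $c_1$ and large $N$. ∎

**Proof of Corollary 3.** Here $b^2\asymp\Lambda/N$ and $N\ge sn^2\Lambda^4\ge n_0^2\Lambda^4/s$. So $b^2\le cs/(n_0\Lambda)^2$ for large $N$. By Theorem 3, a successful protocol must have $b^2>csp/(n_0\Lambda kB)$. This is the lower bound.

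For the upper bound, use the pilot of Lemma A.1 and $M=Ns\Lambda^2/n_0$. Then $k\Lambda^2\le M\le N$ and (6) holds. By (5) and Chernoff's inequality, with probability tending to one every worker samples at most $CM/k$ observations.

Let each worker send its share of the linear term in (3) and its sampled triples $(W_i,x_i,y_i)$. The probability that some sampled weight exceeds $N^2$ is at most $1/N$, and $W_i\le N^2$ implies $|e_i|\le N$ for a sampled point. Also $\|\beta_0\|\le C$ on $\mathcal G(b)$. With probability tending to one, all transmitted numbers are therefore bounded by a fixed power of $Np$. A worker for which one of these bounds fails sends an arbitrary message.

Round the numbers to accuracy $(Np)^{-C'}$ with $C'$ large, using $O(\Lambda)$ bits each. On the ball in Lemma A.3, each residual changes by at most $1/(2N)$. Its sign can change only at an index already counted in (A.4). The other changes to the subgradient are $O(1/N)$. So Lemma A.3 holds for the rounded loss with the same $g_0$. This loss is convex, and Lemma A.4 and Theorem 2 follow as before, along every sequence of models in $\mathcal G(b)$. Each reply has $O(p\Lambda M/k)=O(\Lambda^3psn/n_0)$ bits. ∎

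## References

[1] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, 1978.

[2] S. Volgushev, S.-K. Chao, and G. Cheng, "Distributed inference for quantile regression processes," *Annals of Statistics*, vol. 47, 2019.

[3] J. Chang, Y. Jiang, L. Yang, and W.-X. Zhou, "Communication-efficient distributed quantile regression via signed voting," arXiv:2611.40929, 2026.

[4] J. Wang, M. Kolar, N. Srebro, and T. Zhang, "Efficient distributed learning with sparsity," *ICML*, 2017.

[5] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *Journal of the American Statistical Association*, vol. 114, 2019.

[6] A. Hu, C. Li, and J. Wu, "Communication-efficient modeling with penalized quantile regression for distributed data," *Complexity*, Article ID 6341707, 2021.

[7] X. Chen, W. Liu, X. Mao, and Z. Yang, "Distributed high-dimensional regression under a quantile loss function," *Journal of Machine Learning Research*, vol. 21, 2020.

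[8] K. M. Tan, H. Battey, and W.-X. Zhou, "Communication-constrained distributed quantile regression with optimal statistical guarantees," *Journal of Machine Learning Research*, vol. 23, 2022.

[9] C. Wang and Z. Shen, "Distributed high-dimensional quantile regression: estimation efficiency and support recovery," *ICML*, 2024.

[10] A. Atanane, A. Mkhadri, and K. Oualkacha, "Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference," arXiv:2611.37812, 2026.

[11] W. Zhang, L. Zhu, and S. Yang, "Distributed convoluted rank regression for non-shareable data under non-additive losses," arXiv:2602.04594, 2026.

[12] R. Pan, T. Ren, B. Guo, F. Li, G. Li, and H. Wang, "A note on distributed quantile regression by pilot sampling and one-step updating," *Journal of Business & Economic Statistics*, vol. 40, 2022.

[13] S. Portnoy and R. Koenker, "The Gaussian hare and the Laplacian tortoise," *Statistical Science*, vol. 12, 1997.

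[14] W. Fithian and T. Hastie, "Local case-control sampling: efficient subsampling in imbalanced data sets," *Annals of Statistics*, vol. 42, 2014.

[15] H. Wang and Y. Ma, "Optimal subsampling for quantile regression in big data," *Biometrika*, vol. 108, 2021.

[16] "Distributed quantile regression via convolution smoothing and optimal subsampling," article record at researchprofiles.canberra.edu.au/en/publications/distributed-quantile-regression-via-convolution-smoothing-and-opt/.

[17] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Annals of Statistics*, vol. 36, 2008.

[18] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *Journal of Machine Learning Research*, vol. 11, 2010.

[19] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning," *Annals of Statistics*, vol. 46, 2018.

[20] W. K. Newey and J. L. Powell, "Efficient estimation of linear and type I censored regression models under conditional quantile restrictions," *Econometric Theory*, vol. 6, 1990.

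[21] R. Koenker and Q. Zhao, "L-estimation for linear heteroscedastic models," *Journal of Nonparametric Statistics*, vol. 3, 1994.

[22] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *Annals of Statistics*, vol. 45, 2017.

[23] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[24] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, vol. 96, 2001.

[25] H. Zou, "The adaptive lasso and its oracle properties," *Journal of the American Statistical Association*, vol. 101, 2006.

[26] Y. Gu, J. Fan, L. Kong, S. Ma, and H. Zou, "ADMM for high-dimensional sparse penalized quantile regression," *Technometrics*, vol. 60, 2018.

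[27] A. Belloni and V. Chernozhukov, "$\ell_1$-penalized quantile regression in high-dimensional sparse models," *Annals of Statistics*, vol. 39, 2011.

[28] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[29] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, vol. 163, 1999.
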